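\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Training Input-Output Recurrent Neural Networks\\ without Score Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the weights of an input-output recurrent neural network (RNN) from one noisy labeled sequence. The spectral guarantee of Sedghi and Anandkumar requires a Markovian input whose score functions are given to the learner. We obtain polynomial sample and computational complexity when the law of the input is unknown. The input need not be Markovian, stationary or mixing: an arbitrary bounded sequence perturbed by noise of inverse polynomial size suffices. The result covers contractive networks with bounded weight norms and non-degenerate analytic activations, which may themselves be unknown. The output may be scalar, the hidden layer may be overcomplete, and the transition matrix may be singular. For polynomial and $\tanh$ activations with linearly independent input weights, the error decays at the parametric rate $n^{-1/2}$.
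\end{abstract}

\section{Introduction}

Text, speech and measurements of physical systems all arrive as sequences, and recurrent neural networks are among the basic models for labeling them. An input-output RNN (IO-RNN) reads one input at each step, updates a hidden state, and emits a label. Since the state is never observed and the training loss is non-convex, it is not clear when the weights behind a labeled sequence can be found efficiently.

Sedghi and Anandkumar~\cite{SA} gave an answer based on spectral methods. Their algorithm, GLOREE, correlates the labels with the score functions of the input and decomposes the resulting tensors. Their main theorem gives polynomial sample complexity for contractive networks with polynomial activations and full rank weight matrices. The input must be a geometrically ergodic Markov chain, and its score functions must be supplied to the algorithm. The last requirement is severe. For an activation of degree $l$, it asks for derivatives of order $l^2$ of a high-dimensional density, which can be a far more complicated object than the network.

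In this paper we remove the need for a model of the input. There are three obstacles. (i) Without score functions, no known cross-moment equals a derivative of the network. (ii) A predictor that fits the labels need not have the right derivatives, and the learner cannot query the network to check them. (iii) Without stationarity, time averages need not converge. We overcome these by estimating the derivatives of the network at two consecutive time steps, chosen at random, and showing that they determine all the weights.

\subsection{Summary of Results}

Our contributions are (i) polynomial-time recovery of an IO-RNN under an unknown input process and unknown analytic activations (Theorem~\ref{thm:main}), and (ii) the parametric rate for polynomial and $\tanh$ activations (Theorem~\ref{thm:rate}). To our knowledge, these are the first polynomial-time guarantees for recovering the weights of a nonlinear IO-RNN with hidden state when the input law is unknown.

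\textbf{Shift-regular inputs: }We assume only that translating two consecutive inputs by a small vector changes their conditional law little in total variation. A predictor that is accurate at the observed inputs is then, with good probability, accurate on a small grid around them, although no label is observed there. Its finite differences therefore approximate the derivatives of the true network. The condition follows from the bound on the score function assumed in~\cite{SA}. It also holds for worst-case sequences after a small random perturbation.

\textbf{Tensor decomposition: }One derivative tensor in the current input gives the input and output weights. Mixed derivatives in the current and previous inputs then give the transition matrix in closed form. When the input and output weights have full row rank, second derivatives suffice, whatever the activation.

\textbf{Recovery guarantees: }Let $P$ bound the dimensions, the noise level, the shift constant and the inverse non-degeneracy parameters. We recover the weights to accuracy $\epsilon$, up to the order and scaling of the neurons, from $(P/\epsilon)^C\log(1/\delta)$ samples. In the polynomial and $\tanh$ cases, $P^C\epsilon^{-2}\log(1/\delta)$ samples suffice. The exponent $C$ depends on the bounds on the weight norms and the activations and on the contraction factor, which we treat as constants, and it is large. In the setting analyzed in~\cite{SA}, it depends only on the degree $l$ (Corollary~\ref{cor:SA}). There our bound needs no score functions, and it involves neither the mixing time of the input nor the smallest singular value of the transition matrix.

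\textbf{Related work: }
\textbf{(a) Spectral training: }The score function method is due to Janzamin, Sedghi and Anandkumar~\cite{JSA14,JSA15}, and~\cite{SA} is the work closest to ours. For feedforward networks, Gao et al.~\cite{Gao} estimate the score functions nonparametrically, and Ge et al.~\cite{Ge} avoid them for ReLU units with symmetric inputs.
\textbf{(b) Sequence models: }Albertini and Sontag~\cite{AS} study identifiability from the exact input-output map. The single-trajectory guarantees of~\cite{FRS,SO} require the state to be observed. Sattar et al.~\cite{SJFD} allow a hidden state for bilinear systems. Wang et al.~\cite{Wang} prove prediction guarantees for overparameterized RNNs.
\textbf{(c) Kernel methods: }Prediction is only a tool for us, and we build it from known ideas. These are kernel relaxations of neural networks~\cite{SSS,ZLJ}, kernels for recurrent networks~\cite{HS,FMVB}, truncation of fading memory~\cite{BC,MH}, summation of a Taylor series through a conformal map~\cite{Barvinok}, and the analysis of online least squares~\cite{CLW}. These methods do not return the weights.
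\textbf{(d) Weights from derivatives: }Decomposing the derivatives of a fitted model is known in system identification as decoupling~\cite{DIS,Esf}. Recovery from queries is studied in~\cite{FVD,Tang} for feedforward networks, and Trivedi et al.~\cite{Trivedi} take finite differences of a regression estimate. We use the simultaneous diagonalization method of~\cite{LRA}, whose stability is analyzed in~\cite{BCMV}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, and $\|\cdot\|_{p\to p'}$ for induced norms. The $i$th row of $A$ is $A^{(i)}$ and the pseudoinverse is $A^\dagger$.

\textbf{Tensors: }The tensor of $r$th partial derivatives of $F$ in the variable $v$ is $\nabla_v^rF$. If $F$ is vector-valued, the output mode comes first. For a third order tensor $T$, the matrix $T(I,I,\omega)$ is its contraction with $\omega$ in the last mode.

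\subsection{Problem Formulation}

We observe one sequence $(x_t,y_t)\in\R^{d_x}\times\R^{d_y}$, $1\le t\le n$, adapted to a filtration $(\Fc_t)_{t\ge0}$ and satisfying
\begin{equation}\label{eq:model}
z_t=A_1x_t+Uh_{t-1}+b,\qquad h_t=\sigma(z_t),\qquad \E[y_t\mid\Fc_{t-1},x_t]=A_2^\top h_t .
\end{equation}
Here $h_t\in\R^{d_h}$, and $\sigma$ applies an activation $\sigma_i$ to coordinate $i$. The weights, the activations and the $\Fc_0$-measurable state $h_0$ are unknown. Put $f_t=A_2^\top h_t$ and $\xi_t=y_t-f_t$. The noise $\xi_t$ may depend on the input and the state, as it does for class labels.

An unknown activation absorbs a rescaling of its argument and of its value. We therefore set $\alpha_i=\|A_1^{(i)}\|$, $\beta_i=\|A_2^{(i)}\|$ and
\[
a_i=\frac{A_1^{(i)}}{\alpha_i},\qquad c_i=\frac{A_2^{(i)}}{\beta_i},\qquad V_{ij}=\frac{U_{ij}}{\alpha_i\beta_j},\qquad g_i(s)=\beta_i\sigma_i(\alpha_is+b_i).
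\]
With $s_{t,i}=(z_{t,i}-b_i)/\alpha_i$, the network becomes
\begin{equation}\label{eq:normal}
s_{t,i}=\inner{a_i,x_t}+\sum_jV_{ij}\,g_j(s_{t-1,j}),\qquad f_t=\sum_ig_i(s_{t,i})\,c_i .
\end{equation}
The goal is to estimate $\Theta=((a_i),(c_i),V)$. Equation~\eqref{eq:normal} remains valid if we permute the neurons or negate any $\alpha_i$ or $\beta_i$. These operations act on $\Theta$ by signed permutations of its entries. We let $\dist(\hat\Theta,\Theta)$ be the Euclidean distance minimized over them.

\subsection{Review of score functions}

If $x[n]=(x_1,\dots,x_n)$ has density $\mathsf p$, its score function of order $r$ at time $t$ is $\Sc_r(x[n],t)=(-1)^r\nabla_{x_t}^r\mathsf p/\mathsf p$. Under suitable boundary conditions, integration by parts gives $\E[y_t\otimes\Sc_r(x[n],t)]=\E[\nabla_{x_t}^rf_t]$; see~\cite{JSA14,SA}. GLOREE estimates the left side, so it has to evaluate $\Sc_r$. The next section gives another route to the derivatives.

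\section{Derivatives without score functions}

\subsection{Shift-regular sequences}

Write $Z_t=(x_{t-1},x_t)$.

\begin{definition}[Shift regularity]
The input is \emph{$R$-shift-regular} if, for every $t\ge2$ and $w\in\R^{2d_x}$, the conditional laws of $Z_t$ and $Z_t+w$ given $\Fc_{t-2}$ are almost surely within total variation distance $R\|w\|$.
\end{definition}

\begin{lemma}[Examples]\label{lem:examples}
\begin{enumerate}
\item[(i)] Let $x_t=\bar x_t+\varsigma\omega_t$, where $\bar x_t$ is $\Fc_{\max(t-2,0)}$-measurable and $\omega_t$ is uniform on $[-1,1]^{d_x}$ and independent of $\Fc_{t-1}$. Then the input is $(\sqrt{d_x}/\varsigma)$-shift-regular.
\item[(ii)] Let $\|x_t\|\le1$ and let $x[n]$ have a $C^2$ density on $\R^{nd_x}$. Suppose that for each $t$ the later inputs are independent of $\Fc_{t-2}$ given $x_1,\dots,x_{t-2}$, and that $\E[\|\Sc_2(x[n],s)\|\mid x_1,\dots,x_{t-2}]\le R$ for $s\in\{t-1,t\}$. Then the input is $R$-shift-regular.
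\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\Fc_{t-2}$, the pair $Z_t$ is uniform on a cube of side $2\varsigma$. The distance is at most $\|w\|_1/(2\varsigma)$.

(ii) Let $\mathsf p$ be the conditional density of $(x_{t-1},\dots,x_n)$, and let $e$ be a unit direction in the block $x_s$. On each line parallel to $e$, the support of $\mathsf p$ lies in an interval of length $2$. On that line, $\int|\partial_e\mathsf p|\le2\sup|\partial_e\mathsf p|\le\int|\partial_e^2\mathsf p|$. Since $\partial_e^2\mathsf p=0$ almost everywhere on $\{\mathsf p=0\}$, integration over the lines gives $\|\partial_e\mathsf p\|_{L^1}\le R$. A shift by $w=(w_1,w_2)$ thus moves the law by at most $R(\|w_1\|+\|w_2\|)/2\le R\|w\|$. Taking a marginal cannot increase the distance.
\end{proof}

In (i), the sequence $(\bar x_t)$ can be any deterministic sequence, and it can also react to earlier labels. Part (ii) needs only a conditional mean of the quantity that~\cite[Assumption 2(c)]{SA} bounds pointwise.

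\subsection{From values to derivatives}

For coordinate vectors $e_i$, let $\Delta_iF(Z)=(F(Z+\eta e_i)-F(Z))/\eta$. A \emph{difference quotient} of order $j\ge0$ is $\Delta_{i_1}\cdots\Delta_{i_j}F$.

\begin{lemma}[Accurate values give accurate derivatives]\label{lem:deriv}
Let the input be $R$-shift-regular, and fix $r\ge1$ and $0<\eta\le1$. Let $F$ and $\hat F$ be continuous $\R^{d_y}$-valued random functions that are $\Fc_{t-2}$-measurable. Suppose the partial derivatives of $F$ of orders $1,\dots,r+1$ have norm at most $K$ within distance $r\eta$ of $Z_t$. Then, except with probability
\[
(2d_x+1)^r\Big(\eta^{-2r-2}\,\E\|\hat F(Z_t)-F(Z_t)\|^2+Rr\eta\Big),
\]
every difference quotient of $\hat F$ at $Z_t$ of order at most $r$ is within $(2^r+rK)\eta$ of the corresponding partial derivative of $F$ at $Z_t$. The same holds conditionally on any sub-$\sigma$-field of $\Fc_{t-2}$.
\end{lemma}

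\begin{proof}
The set $E=\{Z:\|\hat F(Z)-F(Z)\|>\eta^{r+1}\}$ is determined by $\Fc_{t-2}$. Hence
\[
\Pr(Z_t+w\in E)\le\Pr(Z_t\in E)+R\|w\|,
\]
and Markov's inequality bounds $\Pr(Z_t\in E)$. The quotients use at most $(2d_x+1)^r$ shifts $w$, each of norm at most $r\eta$. If none of the shifted points lies in $E$, the quotients of $\hat F$ and $F$ differ by at most $2^r\eta$. A quotient of $F$ is an average of the corresponding partial derivative over points within $\ell_1$ distance $r\eta$ of $Z_t$. This contributes at most $rK\eta$.
\end{proof}

The lemma requires no smoothness of the predictor $\hat F$.

\section{Algorithm and Guarantees}

Let $F_t(u,v)$ be the value that $f_t$ takes when $(x_{t-1},x_t)$ is replaced by $(u,v)$. This function is $\Fc_{t-2}$-measurable, and by~\eqref{eq:normal},
\begin{equation}\label{eq:F}
F_t(u,v)=\sum_ig_i\big(\inner{a_i,v}+\psi_i(u)\big)c_i,\qquad
\psi_i(u)=\sum_jV_{ij}\,g_j\big(s_{t-1,j}+\inner{a_j,u-x_{t-1}}\big).
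\end{equation}
Derivatives of $F_t$ are evaluated at $Z_t$ unless an argument is shown.

\subsection{Preliminary insights}

\textbf{Recovering the weights: }Suppose for the moment that the $a_i$ are linearly independent. Then
\[
\nabla_v^2F_t=\sum_ig_i''(s_{t,i})\,c_i\otimes a_i\otimes a_i,\qquad
\nabla_u\nabla_vF_t=\sum_{i,j}g_i''(s_{t,i})\,V_{ij}\,g_j'(s_{t-1,j})\,c_i\otimes a_i\otimes a_j .
\]
If no two $c_i$ are parallel and the coefficients are nonzero, decomposing the first tensor gives $a_i$, $c_i$ and $g_i''(s_{t,i})$. The numbers $g_j'(s_{t-1,j})$ appear in $\nabla_vF_{t-1}$. The second tensor then gives $V_{ij}$ by division. It matters that the derivatives are taken at a point: after averaging over time, the two factors around $V_{ij}$ would not separate.

\textbf{Building a predictor: }For a window $X=(u_1,\dots,u_L)$ and $\nu\in\mathbb N_0^L$, let $X^{\otimes\nu}=\bigotimes_su_s^{\otimes\nu_s}$. We use the features
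\begin{equation}\label{eq:kernel}
\phi(X)=\big(2^{-(L+|\nu|)/2}X^{\otimes\nu}\big)_\nu,\qquad
\inner{\phi(X),\phi(X')}=\prod_{s=1}^L\frac1{2-\inner{u_s,u_s'}} .
\end{equation}
Let $\phi_t=\phi(x_{t-L+1},\dots,x_t)$, so that $\|\phi_t\|\le1$ for inputs in the unit ball. Starting from $W_{L-1}=W_L=0$, define for $t>L$
\begin{equation}\label{eq:lms}
W_t=W_{t-1}-\gamma(W_{t-1}\phi_t-y_t)\phi_t^\top,\qquad
\hat F_t(u,v)=W_{t-2}\,\phi(x_{t-L+1},\dots,x_{t-2},u,v).
\end{equation}
The delay makes $\hat F_t$ measurable with respect to $\Fc_{t-2}$, as Lemma~\ref{lem:deriv} requires.

\subsection{Training IO-RNNs}\label{sec:alg}

To allow overcomplete layers and scalar outputs, fix $q\ge1$ and $m\in\{2q,2q+1\}$. Suppose $\mathsf A=[a_1^{\otimes q},\dots,a_{d_h}^{\otimes q}]$ has full column rank. Let $a_i^*$ be the rows of $\mathsf A^\dagger$, so that $\inner{a_i^*,a_j^{\otimes q}}=\mathbf 1_{i=j}$.

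\textbf{Input and output weights: }Reshaping $\nabla_v^mF_t$ gives the third order tensor
\[
T=\sum_ig_i^{(m)}(s_{t,i})\;a_i^{\otimes q}\otimes a_i^{\otimes q}\otimes w_i,\qquad w_i=a_i^{\otimes(m-2q)}\otimes c_i .
\]
Draw independent standard Gaussian vectors $\omega,\omega'$. If the coefficients of $T$ are nonzero, then
\begin{equation}\label{eq:jennrich}
T(I,I,\omega')\,T(I,I,\omega)^\dagger=\mathsf A\Diag(\lambda_i)\mathsf A^\dagger,\qquad \lambda_i=\inner{w_i,\omega'}/\inner{w_i,\omega}.
\end{equation}
For an estimated tensor, we truncate $T(I,I,\omega)$ to rank $d_h$ before inverting. The unit eigenvectors for the $d_h$ eigenvalues of largest modulus are $\pm a_i^{\otimes q}$. Reshaping each to a $d_x\times d_x^{q-1}$ matrix and taking its top left singular vector gives $\pm a_i$. Contracting $\nabla_v^mF_t$ with $a_i^*\otimes a_i^{\otimes(m-q)}$ and normalizing gives $\pm c_i$. We choose the order and signs in~\eqref{eq:normal} to agree with these vectors.

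\textbf{Transition matrix: }For $r\ge0$ and $t'\in\{t-1,t\}$, equation~\eqref{eq:F} gives
\begin{equation}\label{eq:g}
g_i^{(q+r)}(s_{t',i})=\inner{\nabla_v^{q+r}F_{t'},\,c_i\otimes a_i^*\otimes a_i^{\otimes r}} .
\end{equation}
The same contraction isolates one neuron as a function of both inputs:
\[
G_i(u,v):=\inner{\nabla_v^qF_t(u,v),\,c_i\otimes a_i^*}=g_i^{(q)}\big(\inner{a_i,v}+\psi_i(u)\big).
\]
By Fa\`a di Bruno's formula,
\begin{equation}\label{eq:psi}
\nabla^r\psi_i=\frac1{g_i^{(q+1)}(s_{t,i})}\Big(\nabla_u^rG_i-\sum_{\Pi}g_i^{(q+|\Pi|)}(s_{t,i})\bigotimes_{S\in\Pi}\nabla^{|S|}\psi_i\Big).
\end{equation}
Here $\Pi$ ranges over partitions of $\{1,\dots,r\}$ into at least two blocks, and the factor for $S$ occupies the modes in $S$. We apply this for $r=1,\dots,q$ in turn. Since $\nabla^q\psi_i=\sum_jV_{ij}g_j^{(q)}(s_{t-1,j})a_j^{\otimes q}$, we obtain
\begin{equation}\label{eq:V}
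V_{ij}=\inner{\nabla^q\psi_i,a_j^*}\big/g_j^{(q)}(s_{t-1,j}).
\end{equation}
Only derivatives of $F_t$ and $F_{t-1}$ of order at most $m$ are used. We call the resulting method FLARE (Finite-difference Learning of Analytic REcurrent networks); see Algorithm~\ref{alg:main}. If a step is undefined, its output is arbitrary.

\begin{algorithm}[t]
\caption{FLARE (Finite-difference Learning of Analytic REcurrent networks)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Labeled sequence of length $L+N$, window $L$, step size $\gamma$, mesh $\eta$.
\STATE Draw $t$ uniformly from $\{L+2,\dots,L+N\}$.
\STATE Compute $\hat F_{t-1}$ and $\hat F_t$ by~\eqref{eq:lms}, using the kernel~\eqref{eq:kernel}.
\STATE Compute their difference quotients of order at most $m$ at $Z_{t-1}$ and $Z_t$, respectively. Use these in place of the derivatives below.
\STATE Obtain $\hat a_i$ and $\hat c_i$ by the tensor decomposition~\eqref{eq:jennrich}.
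\STATE Obtain $\hat V$ from~\eqref{eq:g}--\eqref{eq:V}.
\RETURN $\hat\Theta=((\hat a_i),(\hat c_i),\hat V)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of FLARE}

\subsubsection*{Sample Complexity:}

Fix constants $B\ge2$, $\kappa\in(0,1)$, $q\ge1$, $m\in\{2q,2q+1\}$, an integer $M\ge m$, and $p\in\{2,\infty\}$. The letter $C$ denotes a positive number that depends only on these and may change between occurrences. The size of the problem is a number $P\ge\max(2,d_x,d_h,d_y)$. The learner knows the constants, $d_h$ and $P$.

\textbf{Assumptions:}
\begin{enumerate}
\item \textbf{Stable analytic dynamics:}
\begin{enumerate}
\item There are closed intervals $I_i$ and a closed set $H\ni h_0$ in the Euclidean ball of radius $P$ with the following property. For $h\in H$ and $\|x\|\le1$, the vector $z=A_1x+Uh+b$ lies in $\prod_iI_i$, and $\sigma(z)\in H$.
\item Each $\sigma_i$ extends holomorphically to the complex $1/B$-neighborhood of $I_i$, where $|\sigma_i'|\le B$.
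\item $\|A_1\|_{2\to p}\le B$, $\|U\|_{p\to p}\le B$ and $\Lambda\|U\|_{p\to p}\le\kappa$, where $\Lambda=\max_i\sup_{I_i}|\sigma_i'|$. Also $\|A_2\|\le P$.
\end{enumerate}
\item \textbf{Input and noise:} The input is $P$-shift-regular, $\|x_t\|\le1$, and $\E[\|\xi_t\|^2\mid\Fc_{t-1},x_t]\le P^2$.
\item \textbf{Non-degeneracy:}
\begin{enumerate}
\item $\alpha_i,\beta_i\ge1/P$, and $\mathsf A$ has full column rank with $\sigma_{\min}(\mathsf A)\ge1/P$.
\item If $m=2q$, then $\|c_i\pm c_j\|\ge1/P$ for $i\ne j$. No such condition is imposed if $m=2q+1$.
\item $\max_{m\le r\le M}|\sigma_i^{(r)}(z)|\ge1/P$ for all $z\in I_i$.
\end{enumerate}
\end{enumerate}

\begin{theorem}[Recovery under an unknown input process]\label{thm:main}
Let Assumptions 1--3 hold and let $\epsilon,\delta\in(0,1/2)$. From one sequence of length
\[
n\ge(P/\epsilon)^C\log(1/\delta),
\]
running FLARE on $O(\log(1/\delta))$ consecutive blocks and selecting one of the results gives, in polynomial time, an estimate with $\dist(\hat\Theta,\Theta)\le\epsilon$ with probability at least $1-\delta$.
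\end{theorem}

\paragraph{Proof Sketch: }Contraction and analyticity put the network close to a linear function of $\phi_t$ of polynomial norm. Hence~\eqref{eq:lms} predicts well at most times. Lemma~\ref{lem:deriv} turns this into accurate derivatives. A second use of shift regularity shows that the coefficients of $T$ and the denominators in~\eqref{eq:psi}--\eqref{eq:V} are rarely small, so the reconstruction is stable. The full proof is in Appendices~\ref{app:predict} and~\ref{app:main}.

\paragraph{Remark on the assumptions: }Scalar outputs are covered by $m=2q+1$. Assumption 3(a) permits $d_h$ of order $d_x^q$: the normalized indicators of the $q$-subsets of coordinates have $\sigma_{\min}(\mathsf A)\ge q^{-q/2}$. Assumption 3(c) excludes linear networks, whose weights are determined at best up to a change of basis. For $\tanh$ we have $\Lambda\le1$, and 3(c) holds for a suitable $M$ when $I_i\subset[-z_{\max},z_{\max}]$ and $P\ge Ce^{2z_{\max}}$. Indeed, $\tanh^{(m)}$ has finitely many real zeros and decays like $e^{-2|z|}$. The logistic and softplus functions are covered in the same way.

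\begin{theorem}[Parametric rate]\label{thm:rate}
Let Assumptions 1--3 hold with $q=1$. Suppose it is known that either
\begin{enumerate}
\item[(i)] each $\sigma_i$ is a polynomial of degree $l=M$, with unknown coefficients and leading coefficient at least $1/P$ in absolute value, or
\item[(ii)] each $\sigma_i$ is $\tanh$.
\end{enumerate}
Then FLARE followed by a Gauss--Newton refinement achieves the conclusion of Theorem~\ref{thm:main} with
\[
n\ge P^C\epsilon^{-2}\log(1/\delta).
\]
In case (ii) it recovers $A_1,U,A_2,b$ themselves to accuracy $\epsilon$, up to permuting and negating neurons.
\end{theorem}

\paragraph{Proof Sketch: }FLARE supplies a starting point of inverse polynomial accuracy. By stability of the reconstruction, every change of the parameters changes some derivative of $F_t$ or $F_{t-1}$. Lemma~\ref{lem:deriv}, applied with the zero predictor, shows that it must then change the outputs. This bounds the information matrix from below. The full proof is in Appendix~\ref{app:rate}.

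\medskip
Finally, we specialize to the networks analyzed in~\cite{SA}. As in the proofs there, we take the bound $\|x_t\|\le1$ to hold surely.

\begin{corollary}[Power activations]\label{cor:SA}
Let $\sigma_i(z)=z^l$ with $l\ge2$. Let $b=0$, $\|h_0\|\le1$, $\|A_1\|+\|U\|\le1$, $l\|U\|\le1-1/P$ and $\|A_2\|\le P$. Suppose $A_1$ and $A_2$ have full row rank with smallest singular values at least $1/P$, and that Assumption 2 holds. Rescale the neurons so that $A_1$ has unit rows, which preserves the input-output map. Then $A_1,U,A_2$ can be recovered to accuracy $\epsilon$, up to order and signs, with probability $1-\delta$, in polynomial time from $P^{C(l)}\epsilon^{-2}\log(1/\delta)$ samples.
\end{corollary}

The proof is in Appendix~\ref{app:SA}.

\subsubsection*{Computational Complexity:}

We count real arithmetic operations and evaluations of elementary functions. The operator $W_t$ is stored as a combination of past feature vectors, so~\eqref{eq:lms} costs $O(N^2(Ld_x+d_y))$. The difference quotients need at most $2(2d_x+1)^m$ evaluations of a predictor. The remaining steps are linear algebra in dimension $P^C$, carried out to inverse polynomial accuracy.

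\section{Conclusion}

The weights of a contractive IO-RNN can be recovered in polynomial time without a model of the input. Continuity of the input law under small shifts replaces knowledge of its score functions, and working at two consecutive time steps replaces ergodicity. Our exponents are large, and we do not claim that the method is practical as analyzed. We have not treated the bidirectional networks of~\cite{SA}, non-analytic activations, or networks that do not contract. These are natural next questions.

\appendix

\section{Prediction of the output}\label{app:predict}

\subsection{Stability under complex perturbations}

By Cauchy's estimate, $|\sigma_i^{(r)}(z)|/r!\le B^r$ for $z\in I_i$ and $r\ge1$. Define
\[
\mu(\tau)=\Lambda\tau+\sum_{r\ge2}(B\tau)^r,\qquad \tau_0=\frac{1-\kappa}{4B^3},\qquad \rho=\frac{(1-\kappa)\tau_0}{2B}.
\]
For $0\le\tau\le\tau_0$ we have $\mu(\tau)\le\Lambda\tau+2B^2\tau^2$, and therefore
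\begin{equation}\label{eq:major}
\mu(\tau)\le1,\qquad \|U\|_{p\to p}\,\mu(\tau)\le\tfrac{1+\kappa}2\tau,\qquad \tfrac{1+\kappa}2\tau_0+B\rho=\tau_0 .
\end{equation}

\begin{lemma}[Stability]\label{lem:stable}
Consider a trajectory started in $H$ with inputs in the unit ball. Perturb it by adding a complex vector $e_t$ with $\|e_t\|_p\le B\rho$ to the pre-activation at each step. The resulting pre-activations $\tilde z_t$ satisfy
\[
\|\tilde z_t-z_t\|_p\le\tfrac{1+\kappa}2\|\tilde z_{t-1}-z_{t-1}\|_p+\|e_t\|_p\le\tau_0 ,
\]
where the initial difference is zero. Moreover, $\|\sigma(\tilde z_t)-\sigma(z_t)\|_p\le1$.
\end{lemma}

\begin{proof}
The $p$-norm is submultiplicative for coordinatewise products. Taylor expansion thus gives $\|\sigma(\tilde z_t)-\sigma(z_t)\|_p\le\mu(\|\tilde z_t-z_t\|_p)$. The matrix norms in Assumption 1(c) are unchanged on complex vectors. Now use~\eqref{eq:major} and induction.
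\end{proof}

In particular, the output is holomorphic in the inputs as long as each is within complex distance $\rho$ of the real unit ball. There its norm is at most $P(P+\sqrt{d_h})\le2P^2$. By Cauchy's estimate, the partial derivatives of $F_t$ of any fixed order are at most $P^C$ within distance $\rho/2$ of $Z_t$.

\subsection{Approximation in the feature space}

\begin{lemma}[Approximation]\label{lem:approx}
Let $\zeta\in(0,1/2)$, and let $L\ge2$ be minimal with $4P^3\kappa^L\le\zeta$. There is a linear map $W_*$ with $\|W_*\|_F\le(P/\zeta)^C$ such that $\|W_*\phi_t-f_t\|\le\zeta$ for all $t\ge L$ and all inputs in the unit ball.
\end{lemma}

\begin{proof}
For each input in the unit ball, the state update is a $\kappa$-contraction of $H$ in the $p$-norm. Let $h^*\in H$ be its fixed point for zero input, and put $z^*=Uh^*+b$. Let $\Phi(X)$ be the state reached from $h^*$ after reading $X=(u_1,\dots,u_L)$. Then
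\[
\|f_t-A_2^\top\Phi(x_{t-L+1},\dots,x_t)\|\le P\sqrt{d_h}\cdot2P\kappa^L\le\zeta/2 .
\]

\emph{Taylor coefficients.} Give a vector-valued series $\sum_\nu Y_\nu X^{\otimes\nu}$ the weight $\sum_\nu\|Y_\nu\|_{2\to p}\rho^{|\nu|}$. The coordinatewise product of $YX^{\otimes\nu}$ and $Y'X^{\otimes\nu'}$ is $Y''X^{\otimes(\nu+\nu')}$, where $Y''$ is obtained from $Y\otimes Y'$ by selecting distinct rows and permuting columns. For both values of $p$, this gives $\|Y''\|_{2\to p}\le\|Y\|_{2\to p}\|Y'\|_{2\to p}$. Weights are therefore submultiplicative.

It follows that if $z_s-z^*$ has weight at most $\tau_0$, then $h_s-h^*$ has weight at most $\mu(\tau_0)$. By~\eqref{eq:major}, the series $z_{s+1}-z^*=A_1u_{s+1}+U(h_s-h^*)$ again has weight at most $\tau_0$. By induction, the Taylor series of $\Phi$ at zero is
\begin{equation}\label{eq:taylor}
h^*+\sum_{\nu\ne0}Y_\nu X^{\otimes\nu},\qquad\text{with}\qquad\sum_{\nu\ne0}\|Y_\nu\|_{2\to p}\,\rho^{|\nu|}\le1 .
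\end{equation}
Put $Y_0=h^*$, and let $\Phi_j$ be the part of total degree $j$.

\emph{Summation.} The series need not converge on the unit ball, so we reweight it. Let $\Omega$ be the open complex $\rho$-neighborhood of $[0,1]$. Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry $\varphi$ has real coefficients, and $w_0=\varphi^{-1}(1)\in(0,1)$ depends only on $\rho$.

Fix a real window $X$ with entries in the unit ball. By Lemma~\ref{lem:stable}, the function $A_2^\top\Phi(\varphi(w)X)=\sum_kQ_k(X)w^k$ is holomorphic on the disc and bounded by $2P^2$. Hence $\|Q_k(X)\|\le2P^2$, and
\[
\Big\|A_2^\top\Phi(X)-\sum_{k\le D}Q_k(X)w_0^k\Big\|\le\frac{2P^2w_0^{D+1}}{1-w_0}\le\frac\zeta2
\]
for some $D\le C\log(P/\zeta)$. Let $\varphi_{j,k}$ be the coefficient of $w^k$ in $\varphi^j$. It vanishes for $j>k$, and $|\varphi_{j,k}|\le2^j$ because $|\varphi|\le2$. Comparing coefficients near $w=0$ gives
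\[
\sum_{k\le D}Q_k(X)w_0^k=\sum_{j\le D}\ell_jA_2^\top\Phi_j(X),\qquad \ell_j=\sum_{k\le D}\varphi_{j,k}w_0^k,\qquad|\ell_j|\le\frac{2^j}{1-w_0}.
\]
The numbers $\ell_j$ do not depend on $X$. This polynomial therefore equals $W_*\phi(X)$, where $W_*$ has blocks $2^{(L+|\nu|)/2}\ell_{|\nu|}A_2^\top Y_\nu$ for $|\nu|\le D$. Since $\|Y_\nu\|_F\le\sqrt{d_h}\|Y_\nu\|_{2\to p}$, equation~\eqref{eq:taylor} gives
\[
\|W_*\|_F\le\frac{2P^2}{1-w_0}\,2^{(L+D)/2}(2/\rho)^D\le(P/\zeta)^C. \qedhere
\]
\end{proof}

\subsection{Online regression}

\begin{lemma}[Prediction error]\label{lem:online}
Take $\zeta,L,W_*$ as in Lemma~\ref{lem:approx}. If $\gamma=\zeta^2/P^2$ and $N\ge\|W_*\|_F^2P^2/\zeta^4$, then
\[
\frac1N\sum_{t=L+1}^{L+N}\E\|\hat F_t(Z_t)-F_t(Z_t)\|^2\le14\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $e_t=W_{t-1}\phi_t-f_t$ and $r_t=f_t-W_*\phi_t$. Both are determined by $\Fc_{t-1}$ and $x_t$. Since $\|\phi_t\|\le1$,
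\[
\|W_t-W_*\|_F^2-\|W_{t-1}-W_*\|_F^2\le-2\gamma\inner{e_t-\xi_t,e_t+r_t}+\gamma^2\|e_t-\xi_t\|^2 .
\]
The expectation of the right side is at most $-\gamma(1-\gamma)\E\|e_t\|^2+\gamma\zeta^2+\gamma^2P^2$. Summing and using $\gamma\le1/2$ gives
\[
\frac1N\sum_t\E\|e_t\|^2\le2\Big(\frac{\|W_*\|_F^2}{\gamma N}+\zeta^2+\gamma P^2\Big)\le6\zeta^2 .
\]
Replacing $W_{t-1}$ by $W_{t-2}$ changes the prediction by at most $\gamma\|e_{t-1}-\xi_{t-1}\|$, and not at all for $t=L+1$. The average mean square of this change is at most $\gamma^2(6\zeta^2+P^2)\le\zeta^2$. The total is at most $2(6+1)\zeta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Regular times}

\begin{lemma}[Derivatives of the activations are rarely small]\label{lem:regular}
There is a constant $C_0$ such that for every $t\ge3$, with conditional probability at least $0.99$ given $\Fc_{t-3}$,
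\begin{equation}\label{eq:regular}
|g_i^{(r)}(s_{t',i})|\ge P^{-C_0}\qquad\text{for all } i,\quad 1\le r\le m,\quad t'\in\{t-1,t\}.
\end{equation}
\end{lemma}

\begin{proof}
All probabilities are conditional on $\Fc_{t-3}$. Fix $i,r,t'$ and write $z=z_{t',i}$. Let $K=400mMd_h$, let $\eta=P^{-C}$ for a large $C$, and put
\[
\tau=\frac{(\eta/2)^M}{4P},\qquad E=\{z'\in I_i:|\sigma_i^{(r)}(z')|\le\tau\}.
\]
We claim that at most $M$ of the points $z+j\eta$, $0\le j<K$, lie in $E$. By Assumption 3(c), some $r'\in[m,M]$ has $|\sigma_i^{(r')}(z)|\ge1/P$. Since $|\sigma_i^{(r'+1)}|$ is bounded by a constant on $I_i$, we have $|\sigma_i^{(r')}|\ge1/(2P)$ on $I_i\cap[z,z+K\eta]$. Put $k=r'-r$, and suppose $k+1$ of the points lie in $E$. The divided difference of $\sigma_i^{(r)}$ on them has absolute value at most
\[
\sum_{j=0}^k\frac{\tau}{j!(k-j)!\,\eta^k}=\frac{(2/\eta)^k\tau}{k!}.
\]
It also equals $\sigma_i^{(r')}/k!$ at some point of their convex hull. At that point $|\sigma_i^{(r')}|\le1/(4P)$, a contradiction.

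Adding $j\eta a_i/\alpha_i$ to $x_{t'}$ adds $j\eta$ to $z$. Shift regularity therefore gives $\Pr(z\in E)\le\Pr(z+j\eta\in E)+P^2K\eta$. Averaging over $j$ yields
\[
\Pr(z\in E)\le M/K+P^2K\eta .
\]
The sum over the $2md_h$ triples $(i,r,t')$ is at most $0.01$. Outside these events, $|g_i^{(r)}(s_{t',i})|\ge\beta_i\alpha_i^r\tau\ge P^{-C_0}$.
\end{proof}

We call $t$ \emph{regular} if~\eqref{eq:regular} holds.

\subsection{Stability of the reconstruction}

Let $\Dc_t$ be the list of partial derivatives of orders $0,\dots,m$ of $F_t$ at $Z_t$ and of $F_{t-1}$ at $Z_{t-1}$.

\begin{lemma}[Reconstruction]\label{lem:recon}
Let $t$ be regular, and let a list approximate $\Dc_t$ with entrywise error $\eta'\le P^{-C}$. With probability at least $0.99$ over $\omega,\omega'$, the procedure of Section~\ref{sec:alg} applied to this list returns $\hat\Theta$ with $\dist(\hat\Theta,\Theta)\le P^C\eta'$.
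\end{lemma}

\begin{proof}
The first part is the usual analysis of simultaneous diagonalization~\cite{BCMV}. The coefficients of $T$ lie between $P^{-C}$ and $P^C$ in absolute value. Assumption 3(a) gives $1-|\inner{a_i,a_j}|^q\ge P^{-2}$ for $i\ne j$. Using this if $m=2q+1$, and Assumption 3(b) if $m=2q$, we get $1-\inner{w_i,w_j}^2\ge P^{-C}$.

Given $\omega$, the variables $\lambda_i$ and $\lambda_i-\lambda_j$ are Gaussian. Their standard deviations are at least $1/\|\omega\|$ and $(1-\inner{w_i,w_j}^2)^{1/2}/\|\omega\|$, respectively. Thus, with probability at least $0.99$, we have $\|\omega\|,\|\omega'\|\le P^C$, all $|\inner{w_i,\omega}|\ge P^{-C}$, and the numbers $0,\lambda_1,\dots,\lambda_{d_h}$ are $P^{-C}$-separated. We work on this event.

The $d_h$th singular value of $T(I,I,\omega)$ is at least $P^{-C}$, and truncation to rank $d_h$ at most doubles the spectral error of its estimate. For matrices $Y,Y'$ of equal rank, $\|Y^\dagger-Y'^\dagger\|\le2\|Y^\dagger\|\|Y'^\dagger\|\|Y-Y'\|$~\cite{Wedin}. So the matrix~\eqref{eq:jennrich} is computed with error $P^C\eta'$.

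The exact matrix is diagonalized by the columns of $\mathsf A$ together with an orthonormal basis of their complement. This basis has condition number at most $P^C$. Draw a circle around each eigenvalue, with radius one third of the minimal gap among $0,\lambda_1,\dots,\lambda_{d_h}$. The resolvent has norm at most $P^C$ on these circles. By the resolvent identity and contour integration, each spectral projection moves by at most $P^C\eta'$ and keeps its rank. The single perturbed eigenvalue near $\lambda_i$ is real, because the perturbed matrix is real. The selected eigenvectors are thus within $P^C\eta'$ of $\pm a_i^{\otimes q}$. Their exact reshapings have singular values $1,0,\dots,0$, so the same bound holds for $\pm a_i$. It then holds for $a_i^*$ and $\pm c_i$, with the corresponding signs.

Finally, \eqref{eq:g}--\eqref{eq:V} consist of a bounded number of rounds of products, contractions and divisions. All dimensions and exact quantities are at most $P^C$, and all divisors are at least $P^{-C_0}$ in absolute value by~\eqref{eq:regular}. Each round multiplies the error by at most $P^C$.
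\end{proof}

\subsection{Completing the proof}

We may assume $\epsilon\le P^{-C}$, since this only changes the polynomial. Choose $\eta=\epsilon P^{-C}$ for a large $C$, put $\zeta=\eta^{m+2}$, and choose $L$, $\gamma$ and $N\ge2$ as in Lemma~\ref{lem:online}. Then $L+N\le(P/\epsilon)^C$.

Apply Lemma~\ref{lem:deriv} with $r=m$ at times $t$ and $t-1$, and average over the independent choice of $t$. The difference quotients approximate $\Dc_t$ within $P^C\eta$, except with probability at most
\[
2(2P+1)^m(28\eta^2+Pm\eta)\le0.01 .
\]
By Lemmas~\ref{lem:regular} and~\ref{lem:recon}, one run has error at most $\epsilon/3$ with probability at least $0.97$.

We raise the confidence by the standard majority argument. Each block starts from a state in $H$, so it satisfies the assumptions conditionally on the past. By the Azuma--Hoeffding inequality, more than half of $O(\log(1/\delta))$ blocks succeed with probability at least $1-\delta$.

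To compare two estimates, match their vectors $\hat a_i$ by nearest neighbors up to sign, and then align the signs of the $\hat c_i$. If the matching is a bijection, this gives an upper bound on their distance. The true $a_i$ are $P^{-C}$-separated up to sign, so the bound is at most $2\epsilon/3$ for two successful estimates. Return an estimate for which the bound is at most $2\epsilon/3$ against more than half of the estimates. Such an estimate exists, and it is within $2\epsilon/3$ of a successful one. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In this appendix $\Dc_t$ includes all orders up to $r_0=\max(M,3)$. Lemma~\ref{lem:deriv} with $r=r_0$ estimates this list as before.

\subsection{Parameterization and initialization}

Consider the family of networks
\[
z_t'=A_1'x_t+U'h_{t-1}'+b',\qquad h_t'=\chi(z_t'),\qquad f_t=A_2'^\top h_t'+b_2' .
\]
In case (ii), $\chi_i=\tanh$. In case (i), $A_1'$ has unit rows and $\chi_i(s)=s^l+\sum_{r=1}^{l-2}\pi_{ir}s^r$. Let $\theta$ collect all the parameters. We show that the true network is a member $\theta^*$ of the family, and how to compute $\theta^*$ from $\Dc_t$ at a regular time. Since $q=1$, equation~\eqref{eq:g} supplies $g_i',\dots,g_i^{(r_0)}$ at both $s_{t-1,i}$ and $s_{t,i}$.

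\emph{Case (i).} There is a unique representation $g_i(s)=\beta_i'\chi_i(s+o_i)+o_i'$ with $\chi_i$ of the stated form. Put $z_{t,i}'=s_{t,i}+o_i$. Then
\[
\beta_i'=\frac{g_i^{(l)}}{l!},\qquad z_{t,i}'=\frac{g_i^{(l-1)}(s_{t,i})}{g_i^{(l)}},\qquad \chi_i^{(r)}(z_{t,i}')=\frac{g_i^{(r)}(s_{t,i})}{\beta_i'}\quad(1\le r\le l).
\]
Together with $\chi_i(0)=0$, these determine $\chi_i$ by Taylor's formula. The weights are $A_1'^{(i)}=a_i$, $A_2'^{(i)}=\beta_i'c_i$ and $U_{ij}'=V_{ij}\beta_j'$. Note that $P^{-C}\le|\beta_i'|\le P^C$.

\emph{Case (ii).} By oddness, after possibly negating the neuron, we have $g_i(s)=\beta_i\tanh(\alpha_is+b_i)$ with $\alpha_i>0$ and $\beta_i$ of either sign. With derivatives evaluated at $s_{t,i}$, direct differentiation gives
\[
\alpha_i^2=\frac34\Big(\frac{g_i''}{g_i'}\Big)^2-\frac{g_i'''}{2g_i'},\qquad
\tanh z_{t,i}'=-\frac{g_i''}{2\alpha_ig_i'},\qquad
\beta_i=\frac{g_i'}{\alpha_i(1-\tanh^2z_{t,i}')} .
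\]
At a regular time $1-\tanh^2z_{t,i}'\ge P^{-C}$. The weights are $\alpha_ia_i$, $\beta_ic_i$ and $\alpha_iV_{ij}\beta_j$.

In both cases we obtain $z_{t-1}'$ in the same way, and then
\[
b'=z_t'-A_1'x_t-U'\chi(z_{t-1}'),\qquad h_t'=\chi(z_t'),\qquad b_2'=F_t(Z_t)-A_2'^\top h_t' .
\]
Each formula is $P^C$-Lipschitz within distance $P^{-C}$ of its exact arguments. The remaining ambiguity is a finite group $\Gamma$, generated by permutations and sign changes of neurons, which acts by signed permutations of coordinates. Lemma~\ref{lem:recon} therefore extends as follows.
\begin{quote}
$(*)$ At a regular time, from $\Dc_t$ with error $\eta'\le P^{-C}$, the procedure recovers $(\theta^*,h_t')$ within $P^C\eta'$, up to $\Gamma$, with probability at least $0.99$.
\end{quote}

Let $\varrho=P^{-C}$, with the exponent fixed in the last step below. Using $P^C$ samples, FLARE gives with probability at least $0.97$ estimates $\theta_0$ and $\hat h$ within $\varrho$ of the parameters and of the state at the chosen time. They depend only on the data up to that time and on internal randomness. Condition on these, assume success, and call that time $0$. We use the next $n$ samples. In case (i), we write row $i$ of $A_1'$ as $(\hat a_i+w_i)/(1+w_i^\top w_i)^{1/2}$ with $w_i\perp\hat a_i$. This chart is holomorphic and $2$-bi-Lipschitz near zero, so we treat $\theta$ as an unconstrained vector.

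\subsection{Smoothness in the parameters}

Let $f_t(\theta,h)$ be the output of network $\theta$ started at $h$. At $\theta^*$, the primed and original variables are related by coordinatewise affine maps with slopes between $P^{-C}$ and $P^C$ in absolute value. The primed variables are bounded by $P^C$ in case (i), and the primed states are bounded in case (ii).

Perturb the parameters, the initial state and the inputs by complex amounts of size $P^{-C}$. In the original variables, this adds an error to each pre-activation and to each state. An error in a state can be absorbed into the next pre-activation. As long as the pre-activations have stayed within $\tau_0$ of their true values, the total error at the next step is at most $B\rho$. Lemma~\ref{lem:stable} thus applies inductively at all times. Hence $f_t$ is holomorphic and bounded by $P^C$ on a complex neighborhood of radius $P^{-C}$, uniformly in $t$. On half this neighborhood, its derivatives of any fixed order are bounded by $P^C$. If only the initial state is perturbed, the recursion in Lemma~\ref{lem:stable} gives
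\begin{equation}\label{eq:forget}
\sum_{t\ge1}\|f_t(\theta^*,\hat h)-f_t(\theta^*,h_0')\|\le P^C .
\end{equation}

\subsection{The information matrix}

Let $J_t=\nabla_\theta f_t(\theta^*,h_0')$. We claim that for some $\lambda=P^{-C}$, independent of $\varrho$, and all $t\ge3$,
\begin{equation}\label{eq:gram}
\E[J_t^\top J_t+J_{t-1}^\top J_{t-1}\mid\Fc_{t-3}]\succeq\lambda I .
\end{equation}
Fix a unit vector $e$. Let $\Dc_t(\theta)$ be the list of derivatives for network $\theta$, started at $h_0'$ and driven by the actual inputs.

Suppose $t$ is regular. For small real $s$, apply the reconstruction to $\Dc_t(\theta^*+se)$. Linear independence, non-parallelism and non-vanishing of the divisors are open conditions. So the formulas are exact for this network, and almost surely they return an image of $\theta^*+se$ under $\Gamma$. By $(*)$, with positive probability the same output lies within $P^C\|\Dc_t(\theta^*+se)-\Dc_t(\theta^*)\|_\infty$ of the orbit $\Gamma\theta^*$. This orbit is finite, so its distance from $\theta^*+se$ is at least $|s|/2$ for small $s$. Letting $s\to0$, we find that at every regular time
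\begin{equation}\label{eq:sensitive}
\|\partial_e\Dc_t(\theta^*)\|_\infty\ge P^{-C_1}.
\end{equation}

The entries of $\partial_e\Dc_t$ are the input derivatives of the functions $\partial_eF_t$ and $\partial_eF_{t-1}$. These functions are measurable with respect to $\Fc_{t-2}$ and $\Fc_{t-3}$, respectively. Their derivatives are bounded by $P^C$, and their values at $Z_t$ and $Z_{t-1}$ are $J_te$ and $J_{t-1}e$. Apply Lemma~\ref{lem:deriv} to each, conditionally on $\Fc_{t-3}$, with $\hat F=0$, $r=r_0$ and a small enough $\eta=P^{-C}$. Put $\lambda=\eta^{2r_0+3}$. If
\[
\E[\|J_te\|^2+\|J_{t-1}e\|^2\mid\Fc_{t-3}]<\lambda,
\]
then~\eqref{eq:sensitive} fails with conditional probability at least $1/2$. This contradicts Lemma~\ref{lem:regular}. Taking a countable dense set of vectors $e$ proves~\eqref{eq:gram}.

For $t=3,6,9,\dots$, the matrices inside~\eqref{eq:gram}, minus their conditional means, are martingale differences of Frobenius norm at most $P^C$. By Chebyshev's inequality, for $n\ge P^C$ we have $\frac1n\sum_{t\le n}J_t^\top J_t\succeq(\lambda/5)I$ with probability at least $0.99$.

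\subsection{Refinement}

Compute $\hat J_t=\nabla_\theta f_t(\theta_0,\hat h)$ and $\hat G=\frac1n\sum_t\hat J_t^\top\hat J_t$. Iterate $\theta_{j+1}=\Psi(\theta_j)$, where
\[
\Psi(\theta)=\theta+\hat G^{-1}\frac1n\sum_{t=1}^n\hat J_t^\top\big(y_t-f_t(\theta,\hat h)\big).
\]
By smoothness, $\|\hat J_t-J_t\|\le P^C\varrho$. On the ball $\|\theta-\theta^*\|\le\varrho$, we also have $\|\hat J_t-\nabla_\theta f_t(\theta,\hat h)\|\le P^C\varrho$. We can therefore fix $\varrho=P^{-C}$ so that $\hat G\succeq(\lambda/10)I$ and, on this ball,
\[
\|\nabla\Psi(\theta)\|=\Big\|\hat G^{-1}\frac1n\sum_t\hat J_t^\top\big(\hat J_t-\nabla_\theta f_t(\theta,\hat h)\big)\Big\|\le\frac12 .
\]
The matrix $\hat J_t$ is determined by $\Fc_{t-1}$ and $x_t$. So the vectors $\hat J_t^\top\xi_t$ are martingale differences with second moment at most $P^C$. Chebyshev's inequality and~\eqref{eq:forget} give $\|\Psi(\theta^*)-\theta^*\|\le P^C/\sqrt n$, except with probability $0.01$.

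For $n\ge P^C$ this bound is at most $\varrho/2$. The iterates then stay in the ball, and
\[
\|\theta_j-\theta^*\|\le2^{-j}\varrho+2P^C/\sqrt n .
\]
After $\lceil\log_2n\rceil$ iterations the error is at most $P^C/\sqrt n$. The normalized weights $\Theta$ are a $P^C$-Lipschitz function of $\theta$ near $\theta^*$. Thus a block of $P^C\epsilon^{-2}$ samples gives accuracy $\epsilon/3$, for both $\theta$ and $\Theta$, with probability at least $0.95$. The majority argument of Appendix~\ref{app:main}, with neurons matched by the rows of $A_1'$, completes the proof. \qed

\section{Proof of Corollary~\ref{cor:SA}}\label{app:SA}

After replacing $P$ by $P^2$, Assumptions 1--3 hold with $H$ the unit ball, $I_i=[-1,1]$, $p=2$, $q=1$, $m=2$, $M=l$, $B=3l$ and $\kappa=1-1/P$. The parameter $\theta^*$ of Appendix~\ref{app:rate} is the rescaled network in the statement. It remains to remove the dependence of the exponent on $\kappa$.

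The quantities $1/\tau_0$, $1/\rho$, the window $L$ and the sum~\eqref{eq:forget} all grow polynomially in $1/(1-\kappa)$. The only other place where $\kappa$ enters is the norm bound of Lemma~\ref{lem:approx}. We replace that bound by using a recursive feature map, in the spirit of~\cite{ZLJ,HS}. Let $\vartheta=1-1/l$, and for $X=(u_1,\dots,u_L)$ define
\[
\phi^{(0)}=0,\qquad\phi^{(s)}=\big(\sqrt\vartheta\,u_s\oplus l^{-1/2}\phi^{(s-1)}\big)^{\otimes l},\qquad\phi(X)=\phi^{(L)} .
\]
Then $\|\phi(X)\|\le1$ on the unit ball. The kernel is computed by the recursion $K_s=(\vartheta\inner{u_s,u_s'}+K_{s-1}/l)^l$ with $K_0=0$.

Put $a=\|A_1\|/\vartheta$. The AM--GM inequality and $\|A_1\|+\|U\|\le1$ give $\|U\|\|A_1\|^{l-1}\le\vartheta^{l-1}/l$, that is, $\|U\|a^l\le a/l$. We claim that the state reached from $h^*=0$ after $s$ steps is $Y_s\phi^{(s)}$ for a matrix with $\|Y_s\|\le a^l$. This holds with $Y_0=0$. If it holds for $s-1$, then
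\[
z_s=Q\big(\sqrt\vartheta\,u_s\oplus l^{-1/2}\phi^{(s-1)}\big),\qquad Q=\big[A_1/\sqrt\vartheta,\ \sqrt l\,UY_{s-1}\big],\qquad\|Q\|^2\le\vartheta a^2+a^2/l=a^2 .
\]
We take for $Y_s$ the rows of $Q^{\otimes l}$ indexed by $(i,\dots,i)$, which proves the claim.

Since $a^l\le(1-1/l)^{-l}\le4$, the map $W_*=A_2^\top Y_L$ represents $A_2^\top\Phi$ exactly and has $\|W_*\|_F\le4P\sqrt{d_h}$. Lemma~\ref{lem:online} and all later steps apply unchanged, with exponents that depend only on $l$. \qed

\end{document}
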